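\documentclass[11pt]{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Note on the Distance Between Gittins Indices,\\ Expectiles, and Upper Confidence Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Russo showed that the Gittins index of a Gaussian arm differs from the $\gamma$-quantile of its prior by $o(1)$ as the discount factor $\gamma$ tends to one. This note determines how far that statement extends. Under noise of bounded variance, it holds for exactly two kinds of prior: those with sufficiently light tails, and those whose tail matches a Student $t$ law with two degrees of freedom. For every prior, it becomes true when the quantile is replaced by an expectile, and it then has a sharp non-asymptotic form. With Gaussian noise of standard deviation $\sigma_W$, the largest possible gap between the index and the expectile is exactly $c_\gamma\sigma_W$, where $c_\gamma$ is explicit and increases to about $0.308$. For general noise, revealing the arm's mean after $K$ plays raises the index by at most $\sigma_W/\sqrt K$, whatever the prior and the discount factor. This rate is optimal.
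\end{abstract}

\section{Introduction and Related Work}
A Bayesian agent can score an uncertain arm in two ways. The Gittins index leads to an optimal policy \citep{gj74}, but it is defined through a stopping problem and depends on how quickly noisy rewards reveal the arm's quality. A Bayesian upper confidence bound \citep{kcg12} is just a quantile of the current belief. Russo \cite{russo} proved that, for a fixed Gaussian prior and Gaussian noise, the two scores agree up to an error that vanishes as the agent grows patient. He asked about other distributions and about uniform versions of the result.

One half of his proof bounds the index from above by that of a \emph{noiseless} arm, whose mean is revealed by a single play. The noiseless index is an expectile of the prior, in the sense of \cite{np87}. This note proves a lower bound showing that the Gittins index is always close to that expectile, and constructs priors showing that the bound cannot be improved. No tail condition beyond a finite mean is needed, and the agent need not be patient. It follows that Russo's equivalence is a property of the prior alone, and we identify every prior that has it.

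The closest earlier work is that of Gutin and Farias \cite{gf16}. Their optimistic Gittins index reveals the mean after $K$ plays, and they show that it converges to the Gittins index as $K\to\infty$. The case $K=1$ is also used in \cite{edwards}. I know of no earlier bound on the error of these relaxations that is uniform in the prior and the discount factor. General bounds for truncating the stopping problem at depth $K$ carry a factor such as $\gamma^K/(1-\gamma^K)$, so they require $K$ to grow with the effective horizon \citep{wang,baas}. For Gaussian priors, Chang and Lai \cite{cl87} expand the index of a diffusion approximation, Yao \cite{yao} proposes a discrete-time correction, and Lattimore \cite{lattimore} bounds the finite-horizon index on both sides. Kelly \cite{kelly} studies patient agents with Bernoulli arms.

Expectiles and quantiles have also been compared in statistics. Koenker \cite{koenker} found that they coincide for a Student $t$ law with two degrees of freedom, and tail index two is the break-even point in first-order comparisons for heavy tails \citep{bellini}. Those results suggest the exceptional case of Theorem \ref{thm:priors}. What is added here is the exact condition for an additive $o(1)$ error, and a proof, with no regularity assumption, that there are no other exceptions.

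\section{Formulation and Main Results}
An \emph{arm} is a random distribution $F$ with an arbitrary prior. Given $F$, the rewards $R_1,R_2,\ldots$ are independent draws from $F$, and $\theta$ denotes their mean. We assume throughout that, for a constant $\sigma_W>0$,
\[
\E|\theta|<\infty \qquad\text{and}\qquad {\rm Var}(R_1\mid F)\le\sigma_W^2\quad\text{almost surely.}
\]
The arm has \emph{Gaussian noise} if $F=N(\theta,\sigma_W^2)$. This places no restriction on the prior of $\theta$.

Fix $\gamma\in(0,1)$ and put $T=1/(1-\gamma)$. Let $w(n)=1+\gamma+\cdots+\gamma^{n-1}$ be the discounted length of $n$ plays, with $w(\infty)=T$. As in \cite{weber,russo}, suppose each play is taxed at rate $\lambda$. The best expected profit is
\begin{equation}\label{eq:V}
V(\lambda)=\sup_{\tau}\E\left[(\theta-\lambda)w(\tau)\right],
\end{equation}
where the number of plays $\tau\in\{1,2,\ldots,\infty\}$ is a stopping time for $\mathcal H_n=\sigma(R_1,\ldots,R_n)$. This is a supremum of affine functions with slopes in $[-T,-1]$, so it has a unique zero. That zero is the Gittins index,
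\begin{equation}\label{eq:ratio}
\lambda_\gamma=\sup_\tau\frac{\E[\theta w(\tau)]}{\E[w(\tau)]}.
\end{equation}

Now suppose $\theta$ is revealed right after the $K$th play, so that $\mathcal H_n$ is replaced by $\sigma(\mathcal H_n,\theta)$ for $n\ge K$. Write $V_K\ge V$ for the resulting value and $\lambda^K_\gamma\ge\lambda_\gamma$ for its zero, the optimistic index of \cite{gf16}. When $K=1$ the agent continues forever if $\theta>\lambda$ and otherwise stops, so
\begin{equation}\label{eq:V1}
V_1(\lambda)=T\,\E[(\theta-\lambda)^+]-\E[(\lambda-\theta)^+].
\end{equation}
Its zero $\xi_\gamma:=\lambda^1_\gamma$ is the expectile of $\theta$ at level $1/(2-\gamma)$.

The first theorem says that learning $\theta$ exactly after $K$ plays is worth at most one standard error. A confidence interval that remains valid over $T$ periods must widen as $T$ grows, so one might expect a factor depending on $\gamma$. There is none.

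\begin{thm}\label{thm:general}
For every arm, every $\gamma\in(0,1)$ and every $K\ge1$,
\[
\lambda_\gamma^K-\frac{\sigma_W}{\sqrt K}\;\le\;\lambda_\gamma\;\le\;\lambda^K_\gamma .
\]
Conversely, for every $K$ and all $\gamma$ close enough to one, some arm with Gaussian noise has $\lambda^K_\gamma-\lambda_\gamma\ge0.24\,\sigma_W/\sqrt K$.
\end{thm}

For Gaussian noise and $K=1$, the worst case can be found exactly. Let $\Phi$ and $\phi$ be the standard normal CDF and density. For $\gamma\in(0,1]$ define
\begin{equation}\label{eq:c}
A_\gamma(x)=\sum_{n=1}^\infty\frac{\gamma^n}{n}\Phi(-x\sqrt n),
\qquad
c_\gamma=\max_{x>0}\;2x\tanh\left(\frac{A_\gamma(x)}{2}\right).
\end{equation}
The maximum exists because the function is continuous and tends to zero at both ends of $(0,\infty)$. By monotone convergence, $c_\gamma\uparrow c_1$ as $\gamma\uparrow1$. Numerically, $c_1\approx0.308$.

\begin{thm}\label{thm:sharp}
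Fix $\gamma\in(0,1)$. Every arm with Gaussian noise satisfies
\[
\xi_\gamma-c_\gamma\sigma_W\;\le\;\lambda_\gamma\;\le\;\xi_\gamma ,
\]
and the lower bound holds with equality for a prior supported on two points.
\end{thm}

We now return to upper confidence bounds. Let $\mu=\E[\theta]$ and $G(x)=\Prob(\theta>x)$, and let $q_\gamma=\inf\{x:G(x)\le1-\gamma\}$ be the $\gamma$-quantile of $\theta$.

\begin{thm}\label{thm:priors}
For every fixed arm, $\lambda_\gamma=\xi_\gamma+o(1)$ as $\gamma\to1$. Moreover, $\lambda_\gamma=q_\gamma+o(1)$ if and only if one of the following holds.
\begin{enumerate}
\item[(i)] Either $\theta$ is bounded above, or $x\,G(x+\delta)/G(x)\to0$ as $x\to\infty$ for every $\delta>0$.
\item[(ii)] For some $c>0$, $G(\mu+x)=c\,x^{-2}+o(x^{-3})$ as $x\to\infty$.
\end{enumerate}
\end{thm}

\begin{remark}
If $G(x)=\exp(-x^p)$ for large $x$, the equivalence with the quantile holds exactly when $p>1$. For a standard exponential prior, solving \eqref{eq:V1} gives $q_\gamma-\lambda_\gamma=\log\log T+o(1)$, which diverges. Among Student $t$ priors with a finite mean, the equivalence holds for two degrees of freedom and for no other value.
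\end{remark}

In the setting of \cite{russo}, the error of the expectile is polynomially small, and we can determine the exponent.

\begin{thm}\label{thm:rate}
Suppose the noise is Gaussian and $\theta\sim N(\mu,\sigma^2)$ with $\sigma>0$. Put $s=\sigma_W/\sigma$. Then, as $\gamma\to1$,
\[
\xi_\gamma-\lambda_\gamma=(1-\gamma)^{\alpha+o(1)},\qquad\text{where }\alpha=\left(\sqrt{1+s^2}-s\right)^2 .
\]
\end{thm}

\begin{remark}
For a Gaussian prior, $\xi_\gamma=\mu+z_\gamma\sigma$, where $z_\gamma$ is the corresponding standard normal expectile. So Theorem \ref{thm:sharp} compares the index with an upper confidence bound uniformly in $\mu$, $\sigma$ and $\gamma$. Letting $\sigma\to\infty$ shows that no other multiplier admits such a comparison. The multiplier $\Phi^{-1}(\gamma)$ exceeds $z_\gamma$ by $(1+o(1))\log\log T/\sqrt{2\log T}$, a correction already visible in the finite-horizon bounds of \cite{lattimore}.
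\end{remark}

\begin{remark}
For Bernoulli rewards one can take $\sigma_W=1/2$. By Theorem \ref{thm:general}, backward induction to depth $\lceil1/(4\epsilon^2)\rceil$ then locates the Gittins index in an interval of length $\epsilon$, however close $\gamma$ is to one.
\end{remark}

The same bounds apply to whole bandit problems, with no dependence on the number of arms.

\begin{cor}\label{cor:many}
Consider $k$ independent arms with a common variance bound $\sigma_W^2$. Let $J$ be $1-\gamma$ times the optimal expected discounted reward. Let $J_K$ be the same quantity when each arm's mean is revealed after its $K$th play. Then $0\le J_K-J\le\sigma_W/\sqrt K$. With Gaussian noise, the supremum of $J_1-J$ over all $k$ and all priors is $c_\gamma\sigma_W$.
\end{cor}

\section{Analysis}
This section proves Theorems \ref{thm:general}--\ref{thm:priors}. Theorem \ref{thm:rate} and Corollary \ref{cor:many} are proved in the appendix. Rescaling the rewards rescales every index, so we set $\sigma_W=1$ throughout the section.

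\subsection{Technical Preliminaries}
Let $S_n=X_1+\cdots+X_n$ be a random walk whose i.i.d.\ steps have mean $x$ and variance $v\le1$. For $h\ge0$, define the stop-loss time
\[
N_h=\inf\{n\ge1:S_n<-h\}.
\]

\paragraph{Stop-loss rules.} We use two classical inequalities. Dubins and Savage \cite{ds65} show that, for $a,b>0$,
\begin{equation}\label{eq:ds}
\Prob\left(nx-S_n>anv+b\text{ for some }n\right)\le\frac1{1+ab}.
\end{equation}
When $x=-y<0$, Lorden \cite{lorden70} shows that the expected overshoot $\E[-S_{N_h}-h]$ is at most $\E[X_1^2]/y$. Together with Wald's identity, this gives
\begin{equation}\label{eq:lorden}
\E[N_h]\le1+\frac hy+\frac1{y^2}.
\end{equation}

\begin{lemma}\label{lem:stoploss}
Fix $\delta>0$ and let $N=N_{1/\delta}$. If $x\ge0$, then $\Prob(N=\infty)\ge x/(x+\delta)$. If $x=-y<0$, then
\[
(y-\delta)^+\,\E[N-1]\le g_\delta(y):=
\begin{cases}
1/\delta,& y\le1/\delta,\\
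\min\left\{1/\delta,\;y/(y-1/\delta)^2\right\},& y>1/\delta.
\end{cases}
\]
\end{lemma}
\begin{proof}
The first claim is trivial for $x=0$. For $x>0$ it follows from \eqref{eq:ds} with $a=x$ and $b=1/\delta$, since $v\le1$. The second claim is trivial for $y\le\delta$. For $y>\delta$, \eqref{eq:lorden} gives
\[
(y-\delta)\,\E[N-1]\le(y-\delta)\left(\frac1{\delta y}+\frac1{y^2}\right)=\frac{y^2-\delta^2}{\delta y^2}\le\frac1\delta .
\]
Finally, $N$ is at most the first $n$ with $S_n+n/\delta<0$. If $y>1/\delta$, applying \eqref{eq:lorden} to this shifted walk with $h=0$ gives $\E[N-1]\le(y-1/\delta)^{-2}$.
\end{proof}

\paragraph{Gaussian ladder times.} Write $\Prob_x$ and $\E_x$ when the steps are $N(x,1)$. The next lemma collects standard facts about $N_0$. The quantity $e^{-2A_1(x)}$ appearing in it is known in sequential testing as an $L$-number \citep{lorden77}.

\begin{lemma}\label{lem:ladder}
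For $x>0$ and $\gamma\in(0,1)$,
\[
\E_x[w(N_0)]=Te^{-A_\gamma(x)},\qquad \E_{-x}[w(N_0)]=e^{A_\gamma(x)},\qquad e^{-2A_1(x)}\le2x^2 .
\]
\end{lemma}
\begin{proof}
Sparre Andersen's identity \citep[Section XII.7]{feller} states that
\[
1-\E[\gamma^{N_0}]=\exp\left(-\sum_{n\ge1}\frac{\gamma^n}{n}\Prob(S_n<0)\right).
\]
Since $w(n)=T(1-\gamma^n)$, this is the first formula. The second follows because $\Phi(x\sqrt n)=1-\Phi(-x\sqrt n)$ and $\sum_n\gamma^n/n=\log T$.

Letting $\gamma\uparrow1$ gives $\Prob_x(N_0=\infty)=e^{-A_1(x)}$ and $\E_{-x}[N_0]=e^{A_1(x)}<\infty$. The likelihood ratio of $\Prob_x$ to $\Prob_{-x}$ after $n$ steps is $e^{2xS_n}$. Hence, by Wald's identity,
\[
e^{-A_1(x)}=1-\E_{-x}\left[e^{2xS_{N_0}}\right]\le-2x\,\E_{-x}[S_{N_0}]=2x^2e^{A_1(x)}.\qedhere
\]
\end{proof}

\subsection{Lower Bounds on the Gittins Index}
The lower bound in \cite{russo} explores for a fixed time and then commits, and its analysis uses the shape of the prior. Here we instead give the uninformed agent a small tax rebate and let her follow a stop-loss rule. With the right rebate, she does at least as well as the informed agent \emph{for every realization of $F$}. The prior then plays no role.

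\begin{lemma}\label{lem:rebate}
For every arm and every $\lambda$, $V(\lambda-1/\sqrt K)\ge V_K(\lambda)$.
\end{lemma}
\begin{proof}
Put $\delta=1/\sqrt K$ and $x=\theta-\lambda$. Let $\tau$ be any stopping time of the informed agent. The event $B=\{\tau\ge K\}$ belongs to $\mathcal H_{K-1}$. Let $N=N_{1/\delta}$ for the walk with steps $X_j=R_{K-1+j}-\lambda$, and define
\[
\tau'=\tau\ \text{ on }B^c,\qquad\tau'=K-1+N\ \text{ on }B.
\]
Then $\tau'$ is a stopping time of the uninformed agent. On $B^c$ we have $(x+\delta)w(\tau')\ge xw(\tau)$. On $B$ we have $xw(\tau)\le Tx^+-w(K)x^-$, where $x^-=(-x)^+$. Given $F$, the time $N$ is independent of $B$. So it is enough to prove
\begin{equation}\label{eq:pointwise}
(x+\delta)\,\E[w(K-1+N)\mid F]\ge Tx^+-w(K)x^- .
\end{equation}

If $x\ge0$, the left side is at least $(x+\delta)T\,\Prob(N=\infty\mid F)$, which is at least $Tx$ by Lemma \ref{lem:stoploss}. If $-\delta\le x<0$, the left side is nonnegative and the right side is negative. If $x=-y<-\delta$, use $w(K-1+N)\le w(K)+\gamma^K(N-1)$ and Lemma \ref{lem:stoploss} to get
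\[
(y-\delta)\,\E[w(K-1+N)\mid F]\le yw(K)-\delta w(K)+\frac{\gamma^K}{\delta}\le yw(K).
\]
The last step holds because $w(K)\ge K\gamma^K=\gamma^K/\delta^2$. This proves \eqref{eq:pointwise}.
\end{proof}

For Gaussian noise, a better rule stops as soon as the average reward falls below the midpoint of the two taxes.

\begin{lemma}\label{lem:rebateG}
For every arm with Gaussian noise and every $\lambda$, $V(\lambda-c_\gamma)\ge V_1(\lambda)$.
\end{lemma}
\begin{proof}
Put $b=c_\gamma/2$, and stop at time $N_0$ for the walk with steps $R_j-\lambda+b$. Given $\theta$, the steps have mean $x=\theta-\lambda+b$. By \eqref{eq:V1}, it is enough to prove that for every real $x$,
\[
(x+b)\,\E_x[w(N_0)]\ge T(x-b)^+-(b-x)^+ .
\]
If $|x|\le b$, the left side is nonnegative and the right side is nonpositive. Now let $y=|x|>b$. By Lemma \ref{lem:ladder}, the inequality reads
\[
(y+b)e^{-A_\gamma(y)}\ge y-b\quad\text{if }x>0,
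\qquad
(y-b)e^{A_\gamma(y)}\le y+b\quad\text{if }x<0.
\]
Both rearrange to $b\ge y\tanh(A_\gamma(y)/2)$, which holds by \eqref{eq:c}.
\end{proof}

Taking $\lambda=\lambda^K_\gamma$ in Lemma \ref{lem:rebate} and $\lambda=\xi_\gamma$ in Lemma \ref{lem:rebateG} gives the lower bounds on $\lambda_\gamma$ in Theorems \ref{thm:general} and \ref{thm:sharp}.

\subsection{Matching Examples}
The last proof is tight at two values of $\theta$, placed symmetrically about the stopping threshold. For a prior on those two points, the rule used there is optimal. Bandits with two possible types are classical \citep{bs92}, as is the use of fluctuation theory to compute indices \citep{km95}. We include the short calculation.

\begin{lemma}\label{lem:twopoint}
For every $x>0$, $\gamma\in(0,1)$ and $K\ge1$, there is a prior on $\{-x,x\}$ for which the arm with Gaussian noise satisfies
\[
\lambda^K_\gamma-\lambda_\gamma\ge2x\tanh\left(\frac{A_\gamma(x)}2-\frac{\log K}4\right).
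\]
\end{lemma}
\begin{proof}
Let $\ell=\log\left(\Prob(\theta=x)/\Prob(\theta=-x)\right)$. For a stopping time of either agent,
\[
\frac{\E[\theta w(\tau)]}{\E[w(\tau)]}=x\tanh\left(\frac{\ell+\rho(\tau)}2\right),
\qquad\text{where }\rho(\tau)=\log\frac{\E_x[w(\tau)]}{\E_{-x}[w(\tau)]}.
\]
By \eqref{eq:ratio}, $\lambda_\gamma=x\tanh((\ell+\rho^*)/2)$, where $\rho^*\le\log T$ is the supremum of $\rho$ over uninformed stopping times. Since $\rho^*$ does not depend on $\ell$, the index is strictly increasing in $\ell$.

A discounted stopping problem with bounded mean rewards is solved by stopping as soon as the value of continuing is nonpositive. At the tax $\lambda_\gamma$, this is the first time the index of the posterior is at most $\lambda_\gamma$. The posterior log-odds are $\ell+2x(R_1+\cdots+R_n)$, so this time is almost surely $N_0$ for the walk with steps $R_j$. Hence $N_0$ attains the supremum in \eqref{eq:ratio}, and Lemma \ref{lem:ladder} gives
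\[
\rho^*=\log T-2A_\gamma(x).
\]

The informed agent can play $K$ times and then continue exactly when $\theta=x$. This rule has $\rho=\log(T/w(K))\ge\log(T/K)$. Choose $\ell=-\frac12\left(\rho^*+\log(T/K)\right)$ and put $d=\log(T/K)-\rho^*=2A_\gamma(x)-\log K$. Then $\lambda_\gamma=-x\tanh(d/4)$ and $\lambda^K_\gamma\ge x\tanh(d/4)$.
\end{proof}

With $K=1$ and $x$ a maximizer in \eqref{eq:c}, the lemma gives $\xi_\gamma-\lambda_\gamma\ge c_\gamma$. This completes the proof of Theorem \ref{thm:sharp}.

For general $K$, take $x=(\sqrt2-1)/\sqrt{2K}$. Lemma \ref{lem:ladder} gives $u:=\sqrt Ke^{-A_1(x)}\le\sqrt2-1$. As $\gamma\uparrow1$, the bound in Lemma \ref{lem:twopoint} converges to
\[
2x\,\frac{1-u}{1+u}\ge2x(\sqrt2-1)=\frac{3\sqrt2-4}{\sqrt K}>\frac{0.24}{\sqrt K}.
\]
This completes the proof of Theorem \ref{thm:general}.

\subsection{Convergence to the Expectile}
The extremal priors above change with $\gamma$. When the prior is fixed, any positive rebate is eventually enough.

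\begin{lemma}\label{lem:limit}
For every fixed arm, $\xi_\gamma-\lambda_\gamma\to0$ as $\gamma\to1$. If $\theta$ is bounded above, then also $q_\gamma-\lambda_\gamma\to0$.
\end{lemma}
\begin{proof}
Fix $\delta>0$. At the tax $u-\delta$, stop at time $N=N_{1/\delta}$ for the walk with steps $R_j-u$. By Lemma \ref{lem:stoploss}, the expected profit given $F$ is at least $T(\theta-u)$ when $\theta\ge u$. When $\theta=u-y<u$, it is at least $\delta-y-g_\delta(y)$, because $1\le w(N)\le N$. Therefore
\begin{equation}\label{eq:fixed}
V(u-\delta)\ge V_1(u)+\E\left[\left(\delta-g_\delta(u-\theta)\right)\mathbf 1(\theta<u)\right].
\end{equation}
The last term does not depend on $\gamma$ and is at least $-1/\delta$. By bounded convergence, it tends to $\delta$ as $u\to\infty$. Also, $V_1(u)\to\infty$ as $\gamma\to1$ for each fixed $u$ with $G(u)>0$.

If $\theta$ is unbounded above, it follows that $\xi_\gamma\to\infty$. Taking $u=\xi_\gamma$ in \eqref{eq:fixed} gives $V(\xi_\gamma-\delta)>0$ for $\gamma$ near one, and so $\lambda_\gamma\ge\xi_\gamma-\delta$.

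If $\theta$ has a finite essential supremum $b$, taking $u=b-\delta$ gives $b-2\delta\le\lambda_\gamma\le\xi_\gamma\le b$ for $\gamma$ near one. In this case $q_\gamma\to b$ as well.
\end{proof}

\subsection{When the Expectile Tracks the Quantile}
The next lemma finishes the proof of Theorem \ref{thm:priors}. The reason for the dichotomy is that, if the expectile tracks the quantile, a tail that decays slowly at one far-out point must decay slowly from then on.

\begin{lemma}\label{lem:tauberian}
Suppose $\theta$ is unbounded above. Then $q_\gamma-\xi_\gamma\to0$ if and only if condition (i) or (ii) of Theorem \ref{thm:priors} holds.
\end{lemma}
\begin{proof}
Translating $\theta$ affects none of these statements, so assume $\mu=0$. For $x>0$ put
\[
m(x)=\E[(\theta-x)^+]=\int_x^\infty G(t)\,dt,\qquad H(x)=\frac{m(x)}{x+m(x)}.
\]
The function $m$ is positive and tends to zero. The function $H$ is continuous and strictly decreasing from $1$ to $0$. Since $\E[(x-\theta)^+]=x+m(x)$, equation \eqref{eq:V1} shows that $H(\xi_\gamma)=1-\gamma$. Also, $q_\gamma\le x$ exactly when $G(x)\le1-\gamma$. So $q_\gamma-\xi_\gamma\to0$ if and only if, for every $\delta>0$,
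\begin{equation}\label{eq:sandwich}
G(x+\delta)\le H(x)<G(x-\delta)\qquad\text{for all large }x.
\end{equation}

\emph{Sufficiency.} Under (i), $m(x)\le\sum_{j\ge0}G(x+j)\le2G(x)$ for large $x$, which gives the right inequality in \eqref{eq:sandwich}. For the left one, $m(x)\ge\frac\delta2G(x+\frac\delta2)$, so for large $x$,
\[
H(x)\ge\frac{\delta}{4x}\,G\left(x+\tfrac\delta2\right)\ge G(x+\delta).
\]
Under (ii), integration gives $m(x)=c/x+o(x^{-2})$, and hence $H(x)=cx^{-2}+o(x^{-3})$. Since $G(x\pm\delta)=cx^{-2}\mp2c\delta x^{-3}+o(x^{-3})$, \eqref{eq:sandwich} holds.

\emph{Necessity.} Assume \eqref{eq:sandwich} and put $r_\delta(x)=m(x+\delta)/m(x)\le1$. For large $x$,
\[
m(x+\delta)-m(x+2\delta)\le\delta G(x+\delta)\le\frac{\delta\,m(x)}{x}.
\]
Dividing by $m(x+\delta)$ gives
\begin{equation}\label{eq:recursion}
r_\delta(x+\delta)\ge1-\frac{\delta}{x\,r_\delta(x)}.
\end{equation}
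There are two cases.

Suppose first that, for every $\delta>0$, $r_\delta(x)<2\delta/x$ for all large $x$. Then for large $x$ we have $m(x)/2\le m(x)-m(x+\delta)\le\delta G(x)$, and so
\[
\delta G(x+2\delta)\le m(x+\delta)\le\frac{2\delta}{x}\,m(x)\le\frac{4\delta^2}{x}\,G(x).
\]
Thus $\limsup_{x\to\infty}xG(x+\eta)/G(x)\le4\delta$ whenever $0<2\delta\le\eta$. Letting $\delta\downarrow0$ proves (i).

Otherwise, for some $\delta_0>0$ there are arbitrarily large $x_0$ with $r_{\delta_0}(x_0)\ge2\delta_0/x_0$. Choose such an $x_0\ge4\delta_0$ beyond which \eqref{eq:recursion} holds, and put $x_j=x_0+j\delta_0$. By induction, \eqref{eq:recursion} gives $r_{\delta_0}(x_j)\ge1/2\ge2\delta_0/x_j$ for all $j\ge1$. Applying it once more gives $r_{\delta_0}(x_j)\to1$. Because $m$ is monotone, $m(x+t)/m(x)\to1$ for every fixed $t$.

By \eqref{eq:sandwich}, for every $\delta>0$ and all large $x$,
\begin{equation}\label{eq:sandwich2}
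H(x+\delta)\le G(x)\le H(x-\delta).
\end{equation}
It follows that $G(x)/m(x)=(1+o(1))/x$. Since $(\log m)'=-G/m$ almost everywhere, we get $m(x+t)=m(x)(1-t/x+o(1/x))$ for fixed $t$. As $m\to0$, this gives
\[
H(x+t)=\frac{m(x)}{x}\left(1-\frac{2t}{x}+o\left(\frac1x\right)\right).
\]
Insert this in \eqref{eq:sandwich2} with $t=\pm\delta$. Since $\delta$ is arbitrary,
\begin{equation}\label{eq:ode}
\frac{G(x)}{m(x)}=\frac1x+o(x^{-2}).
\end{equation}
So the locally absolutely continuous function $\log(xm(x))$ has derivative $o(x^{-2})$. It therefore converges to a finite limit $\log c$, with remainder $o(1/x)$. Substituting $m(x)=(c/x)(1+o(1/x))$ in \eqref{eq:ode} proves (ii).
\end{proof}

\section{Limitations and Open Problems}
The uniform bounds are additive and are measured in units of the noise. Once an arm has been sampled many times, its exploration bonus may be far smaller than $\sigma_W$, and Theorem \ref{thm:sharp} then says little. In particular, nothing here shows that an expectile index policy has small regret.

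The best constant in Theorem \ref{thm:general} is only located between $0.24$ and $1$. The variance assumption excludes Poisson and exponential rewards when the prior on the mean is unbounded. Finally, the proof of Corollary \ref{cor:many} relies on geometric discounting. It would be interesting to know whether noise also costs only $O(\sigma_W)$ per period in finite-horizon problems, uniformly in the number of arms and their priors.

\appendix
\section{Omitted Technical Details}

\subsection{Proof of Theorem \ref{thm:rate}}
Standardize so that $\theta\sim N(0,1)$ and $\sigma_W=s$, and write $\lambda=\lambda_\gamma$. The theorem of \cite{russo} gives $\lambda=\sqrt{2\log T}+o(1)$, and Lemma \ref{lem:limit} gives the same expansion for $\xi_\gamma$. Hence $G(u)$ and $m(u)=\E[(\theta-u)^+]$ are both $T^{-1+o(1)}$, uniformly for $u\in[\lambda,\xi_\gamma]$. Since $-V_1'=1+(T-1)G$, it follows that
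\[
V_1(\lambda)=(\xi_\gamma-\lambda)\,T^{o(1)}.
\]
On the other hand $V(\lambda)=0$, so subtracting \eqref{eq:V} from \eqref{eq:V1} gives
\begin{equation}\label{eq:loss}
V_1(\lambda)=\inf_\tau\E\left[T\gamma^\tau(\theta-\lambda)^++(w(\tau)-1)(\lambda-\theta)^+\right].
\end{equation}
We show that this infimum is $T^{-\alpha+o(1)}$. Put $v=\sqrt{1+s^2}$ and $r_0=\lambda v/(v+s)$, so that
\[
\frac{r_0}{v}=\frac{\lambda-r_0}{s}=\lambda\sqrt\alpha .
\]

\paragraph{Lower bound.} The integrand in \eqref{eq:loss} equals $\gamma T(\theta-\lambda)^+$ when $\tau=1$, and is at least $\gamma(\lambda-\theta)^+$ otherwise. The event $\{\tau=1\}$ is determined by $R_1$. Therefore
\[
V_1(\lambda)\ge\gamma\int_{r_0}^{r_0+1}\min\{TI_+(r),I_-(r)\}\,dr,
\qquad
I_\pm(r)=\int(t-\lambda)^\pm\,\phi(t)\,\frac1s\,\phi\left(\frac{r-t}s\right)dt.
\]
Restrict $I_+$ to $t\in[\lambda+1,\lambda+2]$ and $I_-$ to $t\in[r_0/v^2,\,r_0/v^2+1]$. Uniformly for $r\in[r_0,r_0+1]$, this gives
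\[
I_+(r)\ge e^{-(1+\alpha)\lambda^2/2-O(\lambda)},\qquad I_-(r)\ge e^{-\alpha\lambda^2/2-O(\lambda)}.
\]
Hence $V_1(\lambda)\ge T^{-\alpha+o(1)}$.

\paragraph{Upper bound.} Take $\tau=1$ if $R_1<r_0$, and $\tau=1+M$ otherwise, where
\[
M=\inf\Big\{n\ge1:\sum_{j=2}^{n+1}(R_j-\lambda)<-2s\sqrt{n\log T}\Big\}.
\]
Given $\theta$, the time $M$ is independent of $R_1$.

If $\theta\ge\lambda$, then $\Prob(R_1<r_0\mid\theta)\le\Phi(-\lambda\sqrt\alpha)$. Also $\Prob(M=n\mid\theta)\le T^{-2}$ for each finite $n$, so $\E[T\gamma^M\mid\theta]\le1$. Since $\alpha<1$, the first term in \eqref{eq:loss} is at most
\[
m(\lambda)\left(T\Phi(-\lambda\sqrt\alpha)+1\right)=T^{-\alpha+o(1)}.
\]

If $\theta=\lambda-y<\lambda$, then $\Prob(M>n\mid\theta)\le e^{-ny^2/(8s^2)}$ for $n\ge16s^2\log T/y^2$. For large $T$ this gives $\E[M\mid\theta]\le1+24s^2\log T/y^2$, and so
\[
y\,\E[\min\{M,T\}\mid\theta]\le y+\min\left\{Ty,\ \frac{24s^2\log T}{y}\right\}.
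\]
Given $R_1=r\ge r_0$, the law of $\theta$ is normal with positive mean and variance $s^2/v^2$. In particular its density is bounded, and the conditional mean of $(\lambda-\theta)^+$ is at most $\lambda+1$. Splitting at $y=1/T$ and $y=1$ shows that the right side, integrated over $y>0$ under this law, is $O(\log^2T)$ uniformly in $r$. Since $w(\tau)-1\le\mathbf 1(R_1\ge r_0)\min\{M,T\}$, the second term in \eqref{eq:loss} is at most
\[
O(\log^2T)\,\Prob(R_1\ge r_0)=O(\log^2T)\,\Phi(-\lambda\sqrt\alpha)=T^{-\alpha+o(1)}.
\]
This proves the theorem. \qed

\subsection{Proof of Corollary \ref{cor:many}}
The informed agent can ignore her extra information, so $J_K\ge J$. For the other inequality, let $\delta=\sigma_W/\sqrt K$, or $\delta=c_\gamma\sigma_W$ in the Gaussian case with $K=1$. For arm $i$, with value functions $V^i$ and $V^i_K$, put
\[
\psi_i(\lambda)=\lambda+(1-\gamma)V^i(\lambda)^+,\qquad
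\tilde\psi_i(\lambda)=\lambda+(1-\gamma)V^i_K(\lambda)^+.
\]
These are the normalized values of the arm when the agent may retire on $\lambda$ per period. Lemmas \ref{lem:rebate} and \ref{lem:rebateG} give
\begin{equation}\label{eq:icx}
\tilde\psi_i(\lambda)\le\psi_i(\lambda-\delta)+\delta\qquad\text{for every }\lambda.
\end{equation}

Suppose first that $|\theta_i|\le B$ for all $i$. Then $\psi_i$ is convex, is constant below $-B$, and equals $\lambda$ above $B$. So $\psi_i(\lambda)=\E[\max\{Y_i,\lambda\}]$ for a random variable $Y_i$ whose CDF is the right derivative of $\psi_i$. For independent arms with bounded mean rewards, Whittle's formula \cite{whittle} states that
\[
J=B-\int_{-B}^B\prod_{i=1}^k\psi_i'(\lambda)\,d\lambda .
\]
That is, $J=\E[\max_iY_i]$ with the $Y_i$ independent. In the same way $J_K=\E[\max_i\tilde Y_i]$, and we take all $2k$ variables to be independent. Inequality \eqref{eq:icx} says that
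\[
\E[\max\{\tilde Y_i,\lambda\}]\le\E[\max\{Y_i+\delta,\lambda\}]\qquad\text{for every }\lambda.
\]
Replace $\tilde Y_i$ by $Y_i+\delta$ one arm at a time, each time conditioning on the other variables. The expected maximum never decreases, so $J_K\le J+\delta$.

For unbounded means, replace the payoff $\theta_i$ by its projection onto $[-B,B]$, leaving all observations unchanged. Put $\epsilon_i=\E[(|\theta_i|-B)^+]$. The functions $\psi_i$ and $\tilde\psi_i$ change by at most $\epsilon_i$, so \eqref{eq:icx} holds with an extra $2\epsilon_i$. The values $J$ and $J_K$ each change by at most $\sum_i\epsilon_i$. The same argument now gives $J_K\le J+\delta+4\sum_i\epsilon_i$, and we let $B\to\infty$.

Finally, take $k$ copies of the extremal arm in Theorem \ref{thm:sharp}. As $k\to\infty$, the values $J$ and $J_1$ converge to the essential suprema of $Y_1$ and $\tilde Y_1$. These are the smallest solutions of $\psi_1(\lambda)=\lambda$ and $\tilde\psi_1(\lambda)=\lambda$, namely $\lambda_\gamma$ and $\xi_\gamma$. Hence $J_1-J\to c_\gamma\sigma_W$. \qed

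\end{document}
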